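# THE PRICE OF LATENT FACTORS IN CLUSTERING HIGH DIMENSION, LOW SAMPLE SIZE DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how far the separation condition for clustering high dimension, low sample size data can be weakened when latent factors make the variables correlated. There are $N\to\infty$ observations in dimension $d\ge N$, from two Gaussian clusters of comparable size. Their common covariance is spherical apart from at most $r\ge1$ unknown factors of arbitrary strength and direction, with $r/N$ bounded away from one. Let the means be at Mahalanobis distance at least $2\Delta$, and put

$$\mathcal E=\Big(1-\frac rN\Big)\frac{1+2\theta}{(1+\theta)^2},\qquad \theta=\sqrt{\frac{d-r}{N-r}}.$$

We prove that the sharp minimax threshold for exact recovery is $\Delta^2=2\log N/\mathcal E$. Below it, as long as $\mathcal E\Delta^2\to\infty$, the best attainable proportion of errors is $\exp\{-(1+o(1))\mathcal E\Delta^2/2\}$. Thus a single factor raises the known spherical threshold, by an unbounded multiple when $d/N\to\infty$. The lower bound holds even if the means are known. It is attained by a reweighted maximal data piling criterion, which searches over all sufficiently balanced splits and needs neither $r$ nor the noise level.

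*Key words and phrases:* Exact recovery, factor model, high dimension, low sample size data, maximal data piling, minimax lower bound.

## 1. Introduction

Correlation among variables is the rule in high dimension, low sample size (HDLSS) data such as gene expression measurements. Ahn, Lee, and Yoon (2012) proposed to split such data so that the two affine hulls are as far apart as possible, a criterion called the maximal data piling (MDP) distance. They proved that the true split is found as $d\to\infty$ with $N$ fixed. For equal variances, their condition requires the squared distance between the means to be of order $d$. In their simulations the method did particularly well when a common factor made the informative variables correlated. We ask how little separation any method can manage with when such factors are present.

For spherical noise the answer is known. Ndaoud (2022) showed that the threshold for exact recovery in the symmetric two-component Gaussian mixture is

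$$\Delta^2=\Big(1+\sqrt{1+\frac{2d}{N\log N}}\Big)\log N, \tag{1.1}$$

and Chen and Yang (2021) treated more components. For an arbitrary unknown covariance, Davis, Díaz, and Wang (2021) obtained the threshold $2\log N$ when $N\gg d\log N$. Tang, Jana, and Fan (2024) gave exponential error bounds for factor models with $N\gg d$ and loadings nearly orthogonal to the means. A recent preprint (arXiv:2612.07692) proves consistency in a high dimensional mixture factor model. Huang and Gu (2025) obtained sharp exponents for high dimensional anisotropic mixtures, and showed that uncertainty about heterogeneous covariances can make the oracle error unattainable. Their upper bounds assume that all covariance eigenvalues are of the same order, which excludes strong factors.

In the supervised problem, Minsker, Ndaoud, and Shen (2021) showed that interpolation tolerates many spikes, up to constants in the exponent, if the mean is long enough and not aligned with them. Chang, Ahn, and Jung (2021) showed, for fixed $N$, how a negative ridge repairs the MDP classifier under strong spikes. Donoho and Ghorbani (2018) found the equivariant covariance estimator with the best worst-case performance in plug-in discriminant analysis, for fixed $r$ and $d\asymp N$. To our knowledge, the sharp clustering threshold with $d\ge N$ was not known even for one unrestricted factor.

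Section 2 describes the model and the reweighted MDP criterion. Section 3 gives a lower bound for all methods and shows that the criterion attains it. No upper bound on $d$ is imposed, and $r$ may be proportional to $N$. Section 4 discusses the limitations. Proofs are in the Appendix.

## 2. Reweighted Data Piling Clustering

### 2.1. The factor model

We observe the $d\times N$ matrix $X$ with independent columns

$$X_i\sim\mathcal N_d(\nu+\ell_i\mu,\ \Sigma),\qquad \Sigma=\sigma^2(I_d+BB'),$$

where $B$ is $d\times r$ and $\ell\in\{-1,1\}^N$. Fix $\kappa\in(0,1/2)$, and let $\mathcal L$ be the set of label vectors whose two clusters both have size at least $\kappa N$. Let $\Theta(\Delta)$ consist of all $(\nu,\mu,\sigma,B,\ell)$ with $\sigma>0$, $\ell\in\mathcal L$ and $\mu'\Sigma^{-1}\mu\ge\Delta^2$. The error $\mathrm{err}(x,\ell)$ of a split $x$ is its Hamming distance to $\{\ell,-\ell\}$, divided by $N$.

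With $\mathcal E$ as in the abstract, write $\rho=\mathcal E\Delta^2$. The quantities $d$, $r$ and $\Delta$ depend on $N\to\infty$, subject to the following conditions.

(a) $d\ge N$.

(b) $1\le r\le(1-\kappa)N$.

(c) $\rho\to\infty$.

An oracle who knows $\nu$, $\mu$ and $\Sigma$ has error rate $\exp\{-(1+o(1))\Delta^2/2\}$. We show that $\mathcal E$ is the fraction of this exponent that can be guaranteed without the oracle.

### 2.2. Reweighting the maximal data piling distance

Let $Z$ be $X$ with the overall mean subtracted from each column. The ideal MDP split minimizes $x'(Z'Z)^\dagger x$; see (2.4) in Ahn, Lee, and Yoon (2012). It therefore weights each eigenvector of $Z'Z$ by the reciprocal of its eigenvalue. We keep the eigenvectors and let the data choose the weights.

Almost surely $Z'Z$ has $N-1$ distinct positive eigenvalues. Divide them into $M=\lceil\sqrt{\log N}\,\rceil$ consecutive groups whose sizes are nonrandom and differ by at most one. Let $P_1,\dots,P_M$ be the corresponding spectral projections, and put

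$$\mathcal A=\Big\{A=\sum_{j=1}^M a_jP_j:\ a_j\in\{0,\tfrac1M,\dots,1\},\ \operatorname{tr}A\ge\frac{\kappa^2N}{10}\Big\}.$$

Step 1. For each $A\in\mathcal A$, find a minimizer $x_A$ of $x'Ax$ over $\mathcal L$.

Step 2. Choose $\hat A$ to maximize $\operatorname{tr}A/\|Ax_A\|$, and report $\hat x=x_{\hat A}$.

The only input besides the data is the minimum cluster proportion $\kappa$.

## 3. Theoretical Properties

### 3.1. A lower bound for all methods

**Theorem 1.** *Assume* (a)–(c), *and suppose that $(1+\varepsilon)\rho\le2\log N$ for a fixed $\varepsilon>0$. Then*

$$\inf_{\tilde x}\ \sup_{\Theta(\Delta)}\ P\big\{\mathrm{err}(\tilde x,\ell)>e^{-(1+\varepsilon)\rho/2}\big\}\longrightarrow1,$$

*where the infimum is over all clustering procedures. This remains true if $\nu$, $\mu$ and $\sigma$ are given to the procedure.*

The following heuristic explains the construction for $r=1$. Write $\gamma=d/N$. The clusters differ in one variable only, and that variable is contaminated by the factor. The other variables have loading vector $b$, with $\|b\|^2=t$. The oracle uses them to predict the factor, which multiplies its precision by $1+t$. An estimate of $b$ has squared error about $\gamma$, and this reduces the usable strength from $t$ to $t^2/(t+\gamma)$. The ratio of the two precisions is

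$$\frac{1+t^2/(t+\gamma)}{1+t}.$$

Its minimum is $(1+2\sqrt\gamma)/(1+\sqrt\gamma)^2$, reached at $t=\sqrt\gamma$. This is the strength at which a spike begins to separate from the sample spectrum (Baik, Ben Arous, and Péché (2005)). Each further factor is used to remove one observation and one variable.

The one-factor example in the proof has $\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2=O_P(1/d)$. By the sphericity measure behind the HDLSS geometric representation (Ahn et al. (2007)), it is within a constant multiple of the identity.

### 3.2. Attainment of the bound

The signal-to-noise ratio of a weighting $A$ is

$$\varrho(A)=\frac{(\operatorname{tr}A)^2}{N\|A\ell\|^2}.$$

Theorem 2 shows that no arrangement of $r$ factors is asymptotically worse than the one above. Theorem 3 turns this into a guarantee for $\hat x$.

**Theorem 2.** *Assume* (a)–(c). *For every $\varepsilon\in(0,1)$,*

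$$\sup_{\Theta(\Delta)}P\Big\{\max_{A\in\mathcal A}\varrho(A)<(1-\varepsilon)\rho\Big\}\longrightarrow0.$$

**Theorem 3.** *Assume* (a)–(c). *For every $\varepsilon\in(0,1)$,*

$$\sup_{\Theta(\Delta)}P\big\{\mathrm{err}(\hat x,\ell)>e^{-(1-\varepsilon)\rho/2}\big\}\longrightarrow0.$$

An error below $1/N$ is zero, and the classes $\Theta(\Delta)$ are nested. Theorems 1 and 3 therefore give the following threshold.

**Corollary 1.** *Assume* (a) *and* (b), *fix $\varepsilon\in(0,1)$, and put*

$$\Delta_*^2=\frac{N}{N-r}\cdot\frac{(1+\theta)^2}{1+2\theta}\cdot2\log N.$$

*If $\Delta^2\ge(1+\varepsilon)\Delta_*^2$, then $\hat x=\pm\ell$ with probability tending to one, uniformly over $\Theta(\Delta)$. If $\Delta^2\le(1-\varepsilon)\Delta_*^2$, then for every procedure the worst-case probability of exact recovery tends to zero.*

The threshold is asymptotically the same for one factor as for any $r=o(N)$. If $d/N\to\gamma<\infty$, it then exceeds (1.1) by the multiple $(1+\sqrt\gamma)^2/(1+2\sqrt\gamma)$. This multiple is $4/3$ at $\gamma=1$ and about $3$ at $\gamma=20$. If $d\gg N\log N$, one factor changes the order of the threshold:

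$$\sqrt{\frac{2d\log N}{N}}\qquad\text{becomes}\qquad\sqrt{\frac dN}\,\log N .$$

The weights used to prove Theorem 2 have a simple form when $r=o(N)$. On the bulk of the spectrum and above it, they approximate a multiple of $(\lambda_+-\lambda)_+$, where $\lambda$ is an eigenvalue of $Z'Z$ and $\lambda_+=\sigma^2(\sqrt d+\sqrt N)^2$. They are thus linear on the bulk, as in 2-means, and ignore large eigenvalues, as MDP does.

## 4. Discussion

The lower bound holds with known means, so the loss $\mathcal E$ comes entirely from not knowing the loadings. In the least favorable example the mean difference is strongly aligned with a factor. Assumptions of near orthogonality exclude exactly this case.

Our results concern two Gaussian clusters with a common covariance and growing $N$, whereas Ahn, Lee, and Yoon (2012) allow non-Gaussian data and unequal variances with $N$ fixed. Like the ideal MDP split, $\hat x$ requires an exhaustive search, and we do not claim that the threshold is attainable in polynomial time. The case $r/N\to1$ and unequal idiosyncratic variances are not covered.

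## Appendix

Constants may depend on $\kappa$ and $\varepsilon$, and auxiliary notation is local to each proof. We use the Hanson–Wright inequality, concentration of Lipschitz functions on the sphere, and the usual bounds on the extreme singular values of Gaussian matrices; see Vershynin (2018).

We also use two facts about a uniform unit vector $w\in\mathbb R^n$. First, $P(w_1\ge t)\le e^{-nt^2/2}$ for $t\ge0$. Second, for $k\le n-2$, a $k$-dimensional projection of $w$ has density at most $(n/2\pi)^{k/2}$. It therefore lies in a given ball of radius $t$ with probability at most $(ent^2/k)^{k/2}$.

For $J\subset\{1,\dots,N\}$, let $\ell_J$ agree with $\ell$ on $J$ and vanish elsewhere.

**Lemma 1.** *Let $V=\{0\}$, or let $V=\operatorname{span}(\mathbf 1,\ell)$ with $\ell\in\mathcal L$. Suppose that the law of a random symmetric matrix $D$ is invariant under conjugation by the orthogonal maps that fix $V$ pointwise. For each $\varepsilon>0$ there are $\delta,c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,*

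$$\big|\ell_J'D\ell_J-|J|\operatorname{tr}D/N\big|\le\varepsilon|J|\,\|D\|\qquad\text{for all }|J|\le\delta N.$$

**Proof.** Write $D=O'D_0O$, with $O$ Haar distributed on that group and independent of $D_0$, and condition on $D_0$. The projection of $\ell_J$ on $V$ has squared norm at most $|J|^2/(\kappa N)$. Discarding it changes the quadratic form by $O(\sqrt\delta\,|J|\|D\|)$.

The remaining part is rotated to a uniform direction $w$ in $V^\perp$. The function $w'D_0w$ is $2\|D\|$-Lipschitz and has mean $\operatorname{tr}D/N+O(\|D\|/N)$. It deviates from its mean by $\varepsilon\|D\|/2$ with probability at most $2e^{-c'\varepsilon^2N}$. There are at most $(e/\delta)^{\delta N}$ sets $J$, so a union bound applies for small $\delta$. ∎

### Proof of Theorem 1

*Step 1: the prior.* Put $n=N-r+1$, $p=d-r$ and $\chi=\sqrt{n/p}$. Then $\chi\le2$ and $\chi\theta\to1$. Let

$$a=(1+N^{-1/4})\frac{\Delta^2}{1+1/\chi},\qquad L_1=d^{1/4}.$$

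Take $\nu=0$, $\sigma=1$, $\mu=(L_1\sqrt a,0,\dots,0)'$, and

$$B=\begin{pmatrix}L_1&\Gamma_0\\ b&\Gamma_1\\ 0&L_3I_{r-1}\end{pmatrix}.$$

Here $b\sim\mathcal N_p(0,(np)^{-1/2}I)$. The $(p+1)\times(r-1)$ matrix $\Gamma$ formed by $\Gamma_0$ and $\Gamma_1$ has independent $\mathcal N(0,L_2^2)$ entries, and $\ell$ is uniform on $\{-1,1\}^N$. These three are independent. The constant $L_2$ is chosen in Step 2.

As $L_3\to\infty$, the within-cluster variance of the first variable given the others tends to $1+L_1^2/(1+\|b\|^2)$. Hence

$$\mu'\Sigma^{-1}\mu\longrightarrow\frac{a}{L_1^{-2}+(1+\|b\|^2)^{-1}}.$$

Since $\chi\|b\|^2=1+O_P(N^{-1/2})$, this limit is $\Delta^2\{1+N^{-1/4}+O_P(N^{-1/2})\}$. Thus, whatever $L_2$ is, we can take $L_3$ so large that $\Theta(\Delta)$ has prior probability tending to one. It suffices to prove the assertion under the prior.

*Step 2: the posterior.* Let $f\in\mathbb R^N$ be the scores of the first factor, and let $F$ be the $N\times(r-1)$ matrix of the other scores. Reveal $F$ and the idiosyncratic noise in the first row of $X$. The last $r-1$ rows are then uninformative.

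Let $Q$ be the projection, of rank $n$, onto the orthogonal complement of the columns of $F$. The first $p+1$ rows of $X(I-Q)$ equal $\Gamma F'$ plus a term not involving $\Gamma$. As $L_2\to\infty$ with $N$ fixed, deleting this term changes the joint law of the labels and the observations by an amount tending to zero in total variation. Choose $L_2$ to make that amount at most $1/N$.

We may therefore assume that the observations are $F$ and

$$y=Q(\sqrt a\,\ell+f),\qquad Y=(bf'+\Xi)Q,$$

where $\Xi$ is a standard Gaussian $p\times N$ matrix. Put

$$H=\frac{Y'Y-pQ}{\sqrt{np}},\qquad w_x=\frac{y-\sqrt a\,Qx}{\sqrt n}.$$

Given $F$ and $Qf=\sqrt n\,w$, the rows of $Y$ are independent $\mathcal N(0,I+\chi ww')$ vectors in the range of $Q$. The posterior probability of $x$ is thus proportional to $\exp\{n\Lambda(w_x)\}$, where, with $s=\|w\|^2$,

$$\Lambda(w)=-\frac s2+\frac1{2\chi^2}\Big\{\frac{\chi s}{1+\chi s}-\log(1+\chi s)\Big\}+\frac{w'Hw}{2(1+\chi s)}.$$

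On the range of $Q$,

$$\nabla\Lambda(w)=-\Big\{1+\frac{s+\chi\,w'Hw}{(1+\chi s)^2}\Big\}w+\frac{Hw}{1+\chi s}. \tag{A.1}$$

*Step 3: derivatives at the truth.* Let $w=w_\ell=Qf/\sqrt n$, so that $s=1+o_P(1)$. Expanding $Y'Y$ gives

$$\|H\|=O_P(1),\qquad \operatorname{tr}H=O_P(1),\qquad w'Hw=1+o_P(1).$$

Given $F$ and $f$, the restriction of $Y$ to the directions in the range of $Q$ orthogonal to $w$ is standard Gaussian and independent of $Yw$. The component of $Hw$ orthogonal to $w$ therefore has squared norm $(1+o_P(1))\|Yw\|^2/p=1+\chi+o_P(1)$.

Let $g$ and $D$ be the gradient and Hessian of $\Lambda$ at $w$, extended by zero to $\mathbb R^N$, and put $I_0=(2+\chi)/(1+\chi)$. The expression in braces in (A.1) is $I_0+o_P(1)$. So the coefficient of $w$ in $g$ is $-1+o_P(1)$, and the rest of $g$ has squared norm $1/(1+\chi)+o_P(1)$. Also, $D$ equals $-(I_0+o_P(1))Q+H/(1+\chi s)$ plus a matrix of rank at most two and norm $O_P(1)$. Hence

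$$\|g\|^2=I_0+o_P(1),\qquad \operatorname{tr}D/n=-I_0+o_P(1),\qquad\|D\|=O_P(1).$$

By (A.1), the third derivative of $\Lambda$ has norm $O_P(1)$ uniformly on the ball of radius two. The pair $(g,D)$ is independent of $\ell$, and its law is invariant under all orthogonal maps of $\mathbb R^N$. Finally, $aI_0n/N=(1+o(1))\rho$.

*Step 4: a better-fitting split.* Let $k=\lceil Ne^{-(1+\varepsilon/2)\rho/2}\rceil$. Then $k\to\infty$ and $ak/n\to0$. Let $J$ index the $k$ largest values of $\ell_ig_i$. Since $g$ has a uniform direction, each of these values is at least

$$(1-o_P(1))\sqrt{2I_0\log(N/k)/N}.$$

For $x=\ell-2\ell_J$, Taylor's formula and Lemma 1 give

$$\begin{aligned}n\{\Lambda(w_x)-\Lambda(w_\ell)\}&=2\sqrt{an}\,\ell_J'g+2a\,\ell_J'D\ell_J+O_P\{(ak)^{3/2}n^{-1/2}\}\\&\ge2k\rho\big\{\sqrt{1+\varepsilon/2}-1-o_P(1)\big\}.\end{aligned}$$

So there is $c>0$ such that, with probability tending to one, the true label vector has posterior probability at most $e^{-ck\rho}$.

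Put $k'=Ne^{-(1+\varepsilon)\rho/2}$, so that $1\le k'=o(k)$. At most $2(eN/k')^{k'}=e^{o(k\rho)}$ label vectors are within error $k'/N$ of $\tilde x$. Those among them with posterior probability at most $e^{-ck\rho}$ have total posterior probability $o(1)$. Hence $P\{\mathrm{err}(\tilde x,\ell)\le k'/N\}\to0$. ∎

### Proof of Theorem 2

Consider any sequence of parameters in $\Theta(\Delta)$. It is enough to prove the claim along a further subsequence of every subsequence. By scale invariance, take $\sigma=1$.

Put $n=N-2$, $q=r+1$, $p=d-q$ and $h_N=\sqrt{n/d}$. Choose coordinates in $\mathbb R^d$ so that $\Sigma$ is diagonal, with $\Sigma_{jj}=1$ and $\mu_j=0$ for $j>q$. Write

$$T=h_N\Sigma=\operatorname{diag}(t_j),\qquad t_j=h_N+s_j,\quad s_j\ge0.$$

Let $\ell_c$ be the centered version of $\ell$, and put $u=\ell_c/\|\ell_c\|$. In an orthonormal basis of $\mathbf 1^\perp$ that starts with $u$,

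$$Z=\Sigma^{1/2}\big[\sqrt n\,\delta+\xi_0,\ \Xi\big],\qquad \delta=\|\ell_c\|\,n^{-1/2}\,\Sigma^{-1/2}\mu,$$

where $\xi_0\in\mathbb R^d$ and the $d\times n$ matrix $\Xi$ are independent and standard Gaussian. Denote the rows of $\Xi$ by $\xi_j'$, its first $q$ rows by $\Xi_1$, and the others by $\Xi_2$.

Let $c_N=h_N(1+p/n)$, and let $K=h_NZ'Z/n-c_NI$ on $\mathbf 1^\perp$. Deleting the first row and column of $K$ leaves

$$K_0=\frac1n\sum_{j\le q}t_j\xi_j\xi_j'+W-h_NI,\qquad W=\frac{h_N}n(\Xi_2'\Xi_2-pI).$$

Here $\|W\|$ is bounded by a constant with probability tending to one, and $E\operatorname{tr}W^2/n\le2$. For $z$ in the upper half-plane $\mathbb C^+$, put $G=(K_0-z)^{-1}$ and $m_N(z)=\operatorname{tr}G/n$.

Pass to a subsequence along which $h_N\to h\in[0,1]$, $q/n\to\alpha\le1-\kappa$ and $p/d\to\beta\ge\kappa$. We may also assume that the measure with mass $1/n$ at each of $s_1,\dots,s_q$ converges weakly on $[0,\infty]$ to a measure $\Pi$ of mass $\alpha$. By Montel's theorem we may assume that $Em_N\to m$, a holomorphic function. With $R_0=\sqrt{\beta/(1-\alpha)}$,

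$$\frac{\mathcal E}{h_N}\longrightarrow\mathcal E_0=(1-\alpha)\frac{h+2R_0}{(h+R_0)^2}\ \ge\ \frac{\kappa^{3/2}}2. \tag{A.2}$$

Changing one column of $\Xi$ changes $\operatorname{tr}G$ by $O(1/\operatorname{Im}z)$. The bounded differences inequality then gives $m_N(z)\to m(z)$ in probability. By interlacing, the normalized trace of $(K-z)^{-1}$ has the same limit. Interlacing also places $n-q$ eigenvalues of $K_0$ in $[-\|W\|-1,\|W\|]$, so $\operatorname{Im}m>0$. Define

$$\omega=-1/m,\qquad\zeta=\omega-h.$$

*Step 1: the limiting spectrum.* We need a version of the equation of Marčenko and Pastur (1967) that allows $d/N\to\infty$ and unbounded spikes:

$$z=\Psi(\zeta):=\zeta+\frac\beta\zeta+\int\frac{(h+s)(h+\zeta)}{\zeta-s}\,\Pi(ds). \tag{A.3}$$

Here and below, integrands are extended by continuity to $s=\infty$.

For $j\le q$, let $G_j$ be the resolvent of $K_0$ with its $j$th term removed. The Hanson–Wright inequality and interlacing give $\xi_j'G_j\xi_j/n=m+o_P(1)$, uniformly in $j$. By the Sherman–Morrison formula, $t_j\xi_j'G\xi_j/n=t_j/(t_j-\omega)+o_P(1)$, again uniformly. The identity $\operatorname{tr}(K_0G)/n=1+zm_N$ now gives

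$$1+zm=\int\frac{h+s}{s-\zeta}\,\Pi(ds)+\frac{\operatorname{tr}(WG)}n-hm+o_P(1). \tag{A.4}$$

Thus $\operatorname{tr}(WG)/n$ converges in probability to a constant. It is bounded in $L^2$, so this constant is the limit of its mean.

Put $Y=(np)^{-1}\sum_{j>q}\xi_j'G\xi_j$, which is also bounded in $L^2$. Gaussian integration by parts gives

$$EY=Em_N-h_NE(m_NY)+O(h_N/n).$$

Hence $EY\to m/(1+hm)$, and

$$\frac{E\operatorname{tr}(WG)}n=\frac{h_Np}{n}E(Y-m_N)\longrightarrow-\frac{\beta m^2}{1+hm}.$$

Substituting this in (A.4) and dividing by $m$ proves (A.3).

As in Biane (1997), we describe the range of $\zeta$. We have

$$\operatorname{Im}\Psi(\zeta)=\{1-U(\zeta)\}\operatorname{Im}\zeta,\qquad U(\zeta)=\frac\beta{|\zeta|^2}+\int\frac{(h+s)^2}{|\zeta-s|^2}\,\Pi(ds). \tag{A.5}$$

By Cauchy–Schwarz, the difference quotient of $\Psi$ at $\zeta_1,\zeta_2$ is within $\sqrt{U(\zeta_1)U(\zeta_2)}$ of one. So $\Psi$ is injective on $\Omega=\{\zeta\in\mathbb C^+:U(\zeta)<1\}$. Together with (A.3) and (A.5), this shows that $z\mapsto\zeta(z)$ is a conformal bijection of $\mathbb C^+$ onto $\Omega$.

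*Step 2: a bound for every direction of $\mu$.* Define

$$f(\zeta)=\frac{2(|\zeta|-\operatorname{Re}\zeta)}{(h+|\zeta|)^2}.$$

On $\Omega$ we have $|\zeta|^2>\beta$, so $0<f\le f_0:=4/\sqrt\kappa$. We claim that, for each $z\in\mathbb C^+$,

$$\frac{h_N\Delta^2}{n}\operatorname{Im}\,\ell_c'(K-z)^{-1}\ell_c\le\frac{\operatorname{Im}m(z)}{f(\zeta(z))}+o_P(1). \tag{A.6}$$

The calculation is of the type used by Ledoit and Péché (2011), but $\delta$ and $T$ are unbounded, so we must control relative errors. Let $C=T-T\Xi G\Xi'T/n$. Schur's formula gives

$$\frac1{u'(K-z)^{-1}u}=\Big(\frac{\xi_0'C\xi_0}n-c_N-z\Big)+\delta'C\delta+\frac{2\delta'C\xi_0}{\sqrt n}. \tag{A.7}$$

The first term on the right is the value of the left side when $\mu=0$. In that case $K$ is orthogonally invariant, so this term is $1/m+o_P(1)=-\omega+o_P(1)$.

For the second term, put $w_j=t_j/(t_j-\omega)$. These numbers are uniformly bounded and satisfy $\operatorname{Im}(\omega w_j)=|w_j|^2\operatorname{Im}\omega$. Set

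$$S_0=1+\|\delta\|^2,\qquad S_1=1+\sum_j\delta_j^2w_j,\qquad S_2=1+\sum_j\delta_j^2|w_j|^2,$$

so that $\operatorname{Im}(\omega S_1)=S_2\operatorname{Im}\omega$.

For distinct $j,k\le q$, the Woodbury formula shows that the corresponding $2\times2$ principal submatrix of $C$ is $\{\operatorname{diag}(t_j^{-1},t_k^{-1})+Q_{jk}\}^{-1}$. Here $Q_{jk}=[\xi_j,\xi_k]'G_{jk}[\xi_j,\xi_k]/n$, and $G_{jk}$ is the resolvent with both terms removed. By Hanson–Wright, $Q_{jk}=mI_2+o_P(1)$ uniformly. Since $(t_j^{-1}+m)^{-1}=-\omega w_j$, it follows that, uniformly in $j,k\le q$,

$$C_{jk}=-\omega w_j\,1\{j=k\}+o_P(1)|w_j||w_k|.$$

Multiplying the rows of $\Xi$ by independent random signs preserves its law, and multiplies $C_{jk}$ by the product of the two signs. Averaged over these signs, the squared modulus of the off-diagonal part of $\delta'C\delta$ is $2\sum_{j\ne k}\delta_j^2\delta_k^2|C_{jk}|^2=o_P(S_2^2)$. Therefore

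$$\delta'C\delta=-\omega(S_1-1)+o_P(S_2).$$

For the third term in (A.7), let $b=G\Xi'T\delta/\sqrt n$. Then $\|b\|^2\operatorname{Im}z=-\operatorname{Im}\delta'C\delta=O_P(S_2)$. Splitting $C\delta$ into its first $q$ and last $p$ coordinates, direct multiplication gives

$$(C\delta)_2=-h_N\Xi_2b/\sqrt n,\qquad \Xi_1'(C\delta)_1/\sqrt n=(W-h_N-z)b.$$

Since $\alpha<1$, the smallest singular value of $\Xi_1'/\sqrt n$ is bounded away from zero with probability tending to one. Hence $\|C\delta\|^2=O_P(S_2)$. As $\xi_0$ is independent of $C$, the third term is $o_P(S_2)$.

The right side of (A.7) is thus $-\omega S_1+o_P(S_2)$. Because $|\omega S_1|\ge S_2\operatorname{Im}\omega$, we obtain

$$\operatorname{Im}\,u'(K-z)^{-1}u=(1+o_P(1))\,\frac{S_2}{|S_1|^2}\operatorname{Im}m. \tag{A.8}$$

We bound the ratio by a complex version of the Kantorovich inequality. The number $1$ and all the numbers $1/w_j$ lie on the segment from $1$ to $1-\omega/h_N$. Write the second endpoint as $\lambda e^{2i\psi}$, with $\lambda>0$ and $|\psi|<\pi/2$, and put $k_0=(1+\lambda)/\cos\psi$. The convex function

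$$y\mapsto|y|^2-k_0\operatorname{Re}(ye^{-i\psi})+\lambda$$

vanishes at both endpoints, so it is nonpositive on the segment. Dividing by $|y|^2$ gives $1+\lambda|w|^2\le k_0\operatorname{Re}(we^{i\psi})$ for $w=1$ and for every $w=w_j$. Summing with weights $1$ and $\delta_j^2$ gives $S_0+\lambda S_2\le k_0|S_1|$. By the arithmetic–geometric mean inequality,

$$\frac{|S_1|^2}{S_0S_2}\ge\frac{4\lambda}{k_0^2}=1-\frac{|\omega|^2}{(h_N+|\omega-h_N|)^2}=h_N\{f(\zeta)+o(1)\}.$$

Since $S_0\ge\|\ell_c\|^2\Delta^2/n$, this and (A.8) prove (A.6).

*Step 3: a bound for every spectrum.* In the rest of this proof $x$ is a real variable. Put $f_\eta(x)=f(\zeta(x+i\eta))$. We claim that

$$\liminf_{\eta\downarrow0}\ \frac1\pi\int f_\eta(x)\operatorname{Im}m(x+i\eta)\,dx\ \ge\ \mathcal E_0. \tag{A.9}$$

Write $R=|\zeta|$ and $v=\operatorname{Im}\zeta$. The integrand is $\varphi(\zeta(x+i\eta))$, where $\varphi(\zeta)=vf(\zeta)/|\zeta+h|^2$. For $h>0$,

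$$\varphi=\frac vh\Big\{\frac1{|\zeta+h|^2}-\frac1{(h+R)^2}\Big\}.$$

The first term is harmonic, and the Laplacian of $v\Phi(R)$ is $v(\Phi''+3\Phi'/R)$ for any smooth $\Phi$. Thus

$$\nabla^2\varphi=\frac{6v}{R(h+R)^4}\ge0,$$

and by continuity this formula also holds for $h=0$.

So $\tilde\varphi(z)=\varphi(\zeta(z+i\eta))$ is smooth, bounded, nonnegative and subharmonic on the closed upper half-plane. By the Riesz decomposition (Ransford (1995, Section 4.5)), the Poisson integral of its boundary values equals $\tilde\varphi$ plus the Green potential of $\nabla^2\tilde\varphi/(2\pi)$. Evaluate this at $iy$, where the Poisson kernel is at most $1/(\pi y)$. With $d^2z$ denoting area measure,

$$\int\tilde\varphi(x)\,dx\ge\frac y2\int_{\mathbb C^+}\log\Big|\frac{z+iy}{z-iy}\Big|\,\nabla^2\tilde\varphi(z)\,d^2z.$$

As $y\to\infty$, the factor multiplying $\nabla^2\tilde\varphi$ tends to $\operatorname{Im}z$. Fatou's lemma, the conformal change of variables from Step 1, and (A.5) give

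$$\int\tilde\varphi(x)\,dx\ge\int_{\mathbb C^+}\{v(1-U)-\eta\}_+\,\nabla^2\varphi\ d^2\zeta.$$

Let $\eta\downarrow0$ and use polar coordinates. The left side of (A.9) is at least

$$\int_0^\infty\frac{3R^2}{(h+R)^4}\cdot\frac2\pi\int_0^\pi\{1-U(Re^{i\vartheta})\}_+\sin^2\vartheta\,d\vartheta\,dR.$$

Restrict this integral to $R\ge R_0$, and then drop the positive part. Let $\tau(dR)=3R^2(h+R)^{-4}dR$ on $[R_0,\infty)$. Its mass is

$$\tau_0=\frac{h^2+3hR_0+3R_0^2}{(h+R_0)^3},$$

and $\int R^{-2}d\tau=(h+R_0)^{-3}$. Newton's spherical mean formula in four dimensions reads

$$\frac2\pi\int_0^\pi\frac{\sin^2\vartheta}{|Re^{i\vartheta}-s|^2}\,d\vartheta=\frac1{\max(R,s)^2}.$$

Our lower bound therefore becomes

$$\tau_0-\frac\beta{(h+R_0)^3}-\int k(s)\,\Pi(ds),\qquad k(s)=\int\frac{(h+s)^2}{\max(R,s)^2}\,\tau(dR).$$

We have $k(\infty)=\tau_0$. For $s\le R_0$, $k(s)=(h+s)^2/(h+R_0)^3\le\tau_0$. For $s>R_0$ and $h>0$, integration gives

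$$k(s)=\frac1h\Big\{1-\Big(\frac{R_0}{h+R_0}\Big)^3\Big(1+\frac hs\Big)^2\Big\}\le\frac1h\Big\{1-\Big(\frac{R_0}{h+R_0}\Big)^3\Big\}=\tau_0,$$

and the inequality extends to $h=0$ by continuity. Since $\beta=(1-\alpha)R_0^2$, the lower bound is at least

$$(1-\alpha)\Big\{\tau_0-\frac{R_0^2}{(h+R_0)^3}\Big\}=\mathcal E_0.$$

This proves (A.9).

*Step 4: the weights.* We may assume $\varepsilon<1/5$. By (A.9), there are $\eta,L>0$ with

$$I_*:=\frac1\pi\int_{-L}^Lf_\eta(x)\operatorname{Im}m(x+i\eta)\,dx\ge(1-\varepsilon/2)\mathcal E_0.$$

Define

$$g(t)=\frac1\pi\int_{-L}^L\frac{\eta f_\eta(x)}{(t-x)^2+\eta^2}\,dx.$$

Then $0\le g\le f_0$, the function $g$ has finite total variation, and $\operatorname{tr}g(K)/N\to I_*$ in probability.

The logarithm of the left side of (A.6), at $z=x+i\eta$, is $\eta^{-1}$-Lipschitz in $x$. Hence (A.6) holds uniformly on $[-L,L]$. By Jensen's inequality,

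$$\|g(K)\ell_c\|^2\le\frac1\pi\int_{-L}^Lf_\eta(x)^2\operatorname{Im}\,\ell_c'(K-x-i\eta)^{-1}\ell_c\,dx\le\frac{N\{I_*+o_P(1)\}}{h_N\Delta^2}.$$

Let $a_j$ be the minimum of $g/f_0$ over the $j$th group of eigenvalues of $K$, rounded down to a multiple of $1/M$. Put $A=\sum_ja_jP_j$. Then $\|A\ell\|\le\|g(K)\ell_c\|/f_0$. Since $g$ has finite variation,

$$\frac{\operatorname{tr}A}N=\frac{\operatorname{tr}g(K)}{Nf_0}-O(1/M)=\frac{I_*}{f_0}+o_P(1).$$

By (A.2), $I_*/f_0>\kappa^2/10$, so $A\in\mathcal A$ with probability tending to one. Finally,

$$\varrho(A)\ge h_N\Delta^2\{I_*-o_P(1)\}\ge\{1-\varepsilon/2-o_P(1)\}\rho.\qquad∎$$

### Proof of Theorem 3

Let $V=\operatorname{span}(\mathbf 1,\ell)$, $n=N-2$ and $a_0=\kappa^2/10$. The law of $X$ is unchanged by right multiplication with an orthogonal map that fixes $V$ pointwise. For each fixed weight vector we may therefore write $A=O'A_0O$ as in Lemma 1, and condition on $A_0$. There are at most $(M+1)^M=N^{o(1)}$ weight vectors, so the bounds in Steps 1 and 2 hold for all of them simultaneously.

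*Step 1: distant splits.* We claim that for every $\delta\in(0,\kappa)$ there is $c>0$ such that, with probability tending to one,

$$x'Ax\ge cN\quad\text{for all }A\in\mathcal A\text{ and all }x\in\mathcal L\text{ with }\mathrm{err}(x,\ell)\ge\delta. \tag{A.10}$$

Such an $x$ is at Hamming distance at least $\delta N$ from each of $\pm\mathbf 1$ and $\pm\ell$. Its component $x_\perp$ in $V^\perp$ therefore has $\|x_\perp\|^2\ge2\delta N$. We can write

$$x'Ax=\big\|A_0^{1/2}(x-x_\perp+\|x_\perp\|w)\big\|^2,$$

with $w$ uniform on the unit sphere of $V^\perp$.

The compression of $A_0$ to $V^\perp$ has eigenvalues in $[0,1]$ and trace at least $a_0N-2$. For large $N$, at least $k=\lceil a_0N/3\rceil$ of these eigenvalues are at least $a_0/2$. The event $x'Ax<cN$ thus forces a fixed $k$-dimensional projection of $w$ into a fixed ball of squared radius $c/(a_0\delta)$. For small $c$ this has probability at most $4^{-N}$, and a union bound proves (A.10).

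*Step 2: nearby splits.* Fix a small $\varepsilon_1>0$. By Lemma 1 there is $\delta\in(0,\kappa)$ such that, with probability tending to one,

$$\ell_J'A\ell_J\ge(1-\varepsilon_1)|J|\operatorname{tr}A/N\qquad\text{for all }A\in\mathcal A,\ |J|\le\delta N.$$

The component of $A\ell$ in $V^\perp$ has a uniform direction, and the component of $\ell_J$ in $V$ has norm at most $|J|/\sqrt{\kappa N}$. By the spherical tail bound, for all nonempty $J$,

$$\ell_J'A\ell\le\frac{|J|\,\|A\ell\|}{\sqrt n}\Big\{\kappa^{-1/2}+\sqrt{2(1+\varepsilon_1)\log(eN/|J|)}\Big\},$$

except with probability $\sum_{j=1}^N(j/eN)^{\varepsilon_1j}=O(N^{-\varepsilon_1/2})$ for each weight vector.

Since $\ell'A\ell\le N/\sqrt{\varrho(A)}$, (A.10) shows that $\pm x_A=\ell-2\ell_J$ with $|J|<\delta N$ whenever $\varrho(A)$ exceeds a large constant. Minimality of $x_A$ then gives $\ell_J'A\ell_J\le\ell_J'A\ell$. If $J$ is nonempty, the last two displays yield

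$$(1-\varepsilon_1)\sqrt{n\varrho(A)/N}\le\kappa^{-1/2}+\sqrt{2(1+\varepsilon_1)\log(eN/|J|)}.$$

Taking $\varepsilon_1$ small, we find a constant $C$ such that, with probability tending to one,

$$\mathrm{err}(x_A,\ell)\le e^{-(1-\varepsilon/2)\varrho(A)/2}\quad\text{for all }A\in\mathcal A\text{ with }\varrho(A)\ge C. \tag{A.11}$$

*Step 3: the selected weights.* The procedure maximizes $\hat\varrho(A)=(\operatorname{tr}A)^2/(N\|Ax_A\|^2)$. By the triangle inequality,

$$\big|\hat\varrho(A)^{-1/2}-\varrho(A)^{-1/2}\big|\le2\sqrt{\mathrm{err}(x_A,\ell)}\big/a_0. \tag{A.12}$$

By (A.11) and (A.12), $\hat\varrho(A)/\varrho(A)\to1$ in probability for any data-dependent $A\in\mathcal A$ with $\varrho(A)\to\infty$ in probability. Applying this to the maximizer of $\varrho$ and using Theorem 2 gives

$$\hat\varrho(\hat A)\ge(1-o_P(1))\rho.$$

Consequently $\hat x'\hat A\hat x\le N\hat\varrho(\hat A)^{-1/2}=o_P(N)$, and (A.10) gives $\mathrm{err}(\hat x,\ell)=o_P(1)$. By (A.12), $\varrho(\hat A)\to\infty$ in probability. Therefore

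$$\varrho(\hat A)=(1+o_P(1))\hat\varrho(\hat A)\ge(1-o_P(1))\rho.$$

All these bounds are uniform over $\Theta(\Delta)$, so (A.11) completes the proof. ∎
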